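\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\CC}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A finite criterion for classical well-posedness of complex bilinear control systems with regular input values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilinear systems with unbounded control operators on complex Banach spaces. The multiplicative input is of class $W^{1,p}$, $1\le p<\infty$, and takes values in an open set on which a resolvent condition holds. Without assuming admissibility, we show that classical solutions exist, are unique and depend continuously on the data if and only if the systems with frozen input and their first $\lfloor p\rfloor$ variational equations are uniquely solvable with locally uniform bounds. The number $\lfloor p\rfloor$ is optimal for every $p$. It follows that, on Hilbert spaces and for analytic semigroups, admissibility of the bilinear control operator in a recent theorem of Dahmani, Gernandt, Hosfeld, Reis and Tasci can be replaced by weak admissibility. The latter is also necessary for well-posedness if arbitrary constant sources in the extrapolation space are allowed.
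\end{abstract}

\section{Introduction}

When a control acts on a potential, a drift or a damping coefficient of a partial differential equation, it multiplies the state. An abstract model for this situation is
\begin{equation}\label{eq:S}\tag{$\Sigma$}
 \dot x(t)=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad x(0)=x_0,
\end{equation}
with a semigroup generator $A$ on a Banach space $X$, a bilinear map $F$, and operators $B_1,B_2$ with values in the extrapolation space $X_{-1}$. Energy balances are usually derived for classical solutions, so one wants to know when these exist. The difficulty is that the domain of $A+B_1F(u_1(t),\cdot)$ moves with the input.

The closest earlier result is due to Dahmani, Gernandt, Hosfeld, Reis and Tasci \cite[Thm.~1]{DGHRT}. It states that compatible data with $u_i\in W^{1,p_i}_{\rm loc}$ give a classical solution, provided that $F$ is bounded with respect to the norm of $X$ and $B_i$ is $L^{p_i}$-admissible, $i=1,2$. Mild solutions were constructed in \cite{HJS}, and $L^\infty$-admissibility is the subject of the recent paper \cite{APS}. Other sufficient conditions for solvability come from Kato's theory of stable families of generators \cite{Kato}, from time-dependent perturbation theory \cite{BS,ChenWeiss}, and from passivity \cite{JL,SW}. These results rest on different structural hypotheses, and we are not aware of an earlier condition for \eqref{eq:S} that is also necessary.

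Our main result, Theorem~\ref{thm:main}, gives such a condition. We work in complex spaces and let $u_1$ take values in an open set of \emph{regular} values $\mu$, meaning that $\lambda-A_{-1}-B_1F(\mu,\cdot)$ is invertible for some $\lambda>0$. Small values are always regular, and under the hypotheses of \cite{DGHRT} all values are. No admissibility or stability is assumed, and $F$ may be unbounded on $X$. We prove that \eqref{eq:S} has unique classical solutions depending continuously on the data exactly when the systems with constant $u_1$ and their first $\lfloor p_1\rfloor$ variational equations are uniquely solvable with locally uniform bounds. The dependence is then locally Lipschitz. For $p_1<2$ the linearization therefore decides well-posedness. Theorem~\ref{thm:sharp} shows that $\lfloor p_1\rfloor$ cannot be lowered for any $p_1$. In particular, for $H^1$ inputs the linearization does not suffice, even for contraction semigroups on Hilbert spaces.

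In Theorem~\ref{thm:weak} we return to maps $F$ that are bounded on $X$ and recover \cite[Thm.~1]{DGHRT}. If $X$ is a Hilbert space or the semigroup is analytic, we show that the hypothesis on $B_1$ can be replaced by admissibility of $B_1F(\cdot,\xi)$ for each fixed $\xi\in X$. This is strictly weaker, and it becomes necessary once constant sources in $X_{-1}$ are included. For contraction semigroups on separable Hilbert spaces, $p_1=2$ and finitely many multiplicative inputs, it is a resolvent estimate.

The number $\lfloor p_1\rfloor$ arises for the same reason as in Lyons' extension theorem for rough paths \cite{Lyons}. We use a multiplicative sewing lemma, a tool developed in \cite{FPM} and applied to the construction of parabolic propagators in \cite{GHN}. Here no smoothing is available, and we obtain the estimate needed for sewing from the Schwarz lemma, by scaling the input with a complex parameter.

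Section~\ref{sec:main} contains the criterion, and Section~\ref{sec:weak} treats weak admissibility. Section~\ref{sec:ex} presents three examples, the last of which proves optimality. Section~\ref{sec:concl} concludes.

\subsection*{Notation}

All Banach spaces are complex, $\LL(X,Y)$ denotes the bounded operators, and $\hookrightarrow$ is a continuous embedding. A map on an open subset of a Banach space is called holomorphic if it is holomorphic along every complex line. The constant $c$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$-norm in time.

If $A$ generates the $C_0$-semigroup $T$ on $X$, then $A_{-1}$ and $T_{-1}$ are the extensions to the extrapolation space $X_{-1}$, and $(T_{-1}*\varphi)(t)=\int_0^tT_{-1}(t-s)\varphi(s)\dd s$. For $\varphi\in W^{1,1}([0,1];X_{-1})$ with $\varphi(0)=0$, the problem $\dot y=A_{-1}y+\varphi$, $y(0)=0$, has exactly one solution in $C^1([0,1];X_{-1})\cap C([0,1];X)$, and
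\begin{equation}\label{eq:der}
 \dot y=T_{-1}*\dot\varphi .
\end{equation}
An operator $B\in\LL(U,X_{-1})$ is \emph{$L^p$-admissible}, $p<\infty$, if $(T_{-1}*Bg)(1)\in X$ for all $g\in L^p([0,1];U)$. Then $T_{-1}*Bg$ is continuous in $X$ and $\|(T_{-1}*Bg)(t)\|\le c\|g\|_{L^p(0,t)}$ for $t\le1$, see \cite{Weiss}.

\section{Solution theory and a criterion for well-posedness}\label{sec:main}

Let $X,U_1,U_2,Z$ be Banach spaces, let $A$ generate a $C_0$-semigroup $T$ on $X$, and fix $p_1,p_2\in[1,\infty)$. Let $Y$ be a Banach space with $D(A)\subset Y\hookrightarrow X$. For some $\beta\in\rho(A)$ put $Y_{-1}=(\beta-A_{-1})Y$, with the norm transported from $Y$. Then $X\hookrightarrow Y_{-1}\hookrightarrow X_{-1}$, and $\lambda-A_{-1}\colon Y\to Y_{-1}$ is an isomorphism for all $\lambda\in\rho(A)$. We assume that
\[
 B_1\in\LL(Z,Y_{-1}),\qquad B_2\in\LL(U_2,Y_{-1}),\qquad F\colon U_1\times Y\to Z\ \text{ is bounded and bilinear}.
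\]
The class studied in \cite{DGHRT} is the case $Y=X$. Smaller spaces $Y$ allow $F$ to contain boundary traces. For $\mu\in U_1$ we define operators in $\LL(Y,Y_{-1})$ by
\[
 P(\mu)=B_1F(\mu,\cdot),\qquad \cA(\mu)=A_{-1}+P(\mu),
\]
and let $A_\mu$ be the restriction of $\cA(\mu)$ to $D(A_\mu)=\{x\in Y\mid\cA(\mu)x\in X\}$.

\begin{definition}
A value $\mu\in U_1$ is \emph{regular} if $\lambda-\cA(\mu)\colon Y\to Y_{-1}$ is bijective for some $\lambda>0$.
\end{definition}

The regular values form an open set containing $0$. Throughout, $\Omega\subset U_1$ is an open set of regular values. We equip $\cC_\tau=C^1([0,\tau];X)\cap C([0,\tau];Y)$ with the sum of the two norms.

\begin{definition}
Data $x_0\in Y$ and $u_i\in W^{1,p_i}([0,\tau];U_i)$, $i=1,2$, are \emph{compatible} if $u_1$ takes values in $\Omega$ and
\[
 w_0:=\cA(u_1(0))x_0+B_2u_2(0)\in X .
\]
A \emph{classical solution} is a function $x\in\cC_\tau$ with $x(0)=x_0$ and $\dot x=\cA(u_1)x+B_2u_2$ on $[0,\tau]$. We call \eqref{eq:S} \emph{classically well-posed on $\Omega$} if, for every $\tau>0$, all compatible data have a unique classical solution, and this solution depends continuously in $\cC_\tau$ on
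\[
 (x_0,w_0,u_1,u_2)\in X\times X\times W^{1,p_1}([0,\tau];U_1)\times W^{1,p_2}([0,\tau];U_2).
\]
\end{definition}

Since $\tau$ is arbitrary, this yields global classical solutions for inputs in $W^{1,p_i}_{\rm loc}$. If we insert $u_1=\mu+\zeta v$ and expand formally in $\zeta$, we arrive at the \emph{variational equations}
\begin{equation}\label{eq:var}
\begin{aligned}
 \dot y_0&=\cA(\mu)y_0+B_2u_2,& y_0(0)&=x_0,\\
 \dot y_k&=\cA(\mu)y_k+P(v)y_{k-1},& y_k(0)&=0,\qquad k\ge1.
\end{aligned}
\end{equation}
Each of them is an inhomogeneous equation with the same time-independent operator.

\begin{definition}
Condition $(V_n)$ holds on $\Omega$ if every point of $\Omega$ has a neighborhood $\cO\subset\Omega$ and a constant $K$ with the following property. Whenever $\mu\in\cO$, the data $(x_0,\mu,u_2)$ are compatible on $[0,1]$, and $v\in W^{1,p_1}([0,1];U_1)$ satisfies $v(0)=0$, the equations \eqref{eq:var} have unique solutions $y_0,\dots,y_n\in\cC_1$, and
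\[
 \|y_k\|_{\cC_1}\le K\|\dot v\|_{p_1}^k\big(\|x_0\|_X+\|w_0\|_X+\|u_2\|_{W^{1,p_2}}\big),\qquad 0\le k\le n.
\]
\end{definition}

\subsection{Classical solutions and their dependence on the data}

We need three known facts.

\begin{lemma}[{\cite[Thms.~2.1, 3.1]{AN}, \cite[Thm.~3.1.12]{ABHN}}]\label{lem:facts}\leavevmode
\begin{enumerate}[(i)]
\item The pointwise limit of a uniformly bounded sequence of holomorphic Banach space valued functions is holomorphic.
\item A bounded Banach space valued function is holomorphic if its compositions with a separating family of bounded functionals are. In particular, a bounded $\cC_\tau$-valued function $h$ is holomorphic if $\zeta\mapsto h(\zeta)(t)\in X$ is holomorphic for each $t$.
\item An operator with nonempty resolvent set generates a $C_0$-semigroup if its Cauchy problem has a unique classical solution on $[0,\infty)$ for each initial value in its domain.
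\end{enumerate}
\end{lemma}

The next lemma is a variant of the sewing lemmas in \cite{FPM,GHN}. Its proof is Young's point removal argument, as used in \cite{Lyons}.

\begin{lemma}\label{lem:sew}
For $c_0\ge1$ and $\theta>1$ there is $\delta_0>0$ with the following property. Let $\varpi(s,t)=\int_s^t\phi$, where $\phi\ge0$ and $\varpi(0,\tau)\le\delta_0$. Suppose that operators $Q(t,s)\in\LL(X)$ satisfy $Q(s,s)=I$ and
\[
 \|Q(t,s)\|\le c_0,\qquad\|Q(t,s)-Q(t,r)Q(r,s)\|\le c_0\varpi(s,t)^\theta
\]
for $0\le s\le r\le t\le\tau$. With $t_j=j2^{-n}\tau$, put
\[
 Q_n(t)=Q(t,t_j)Q(t_j,t_{j-1})\cdots Q(t_1,0),\qquad t_j\le t\le t_{j+1}.
\]
Then $\|Q_n(t)\|\le c_0+1$, and $Q_n(t)$ converges in $\LL(X)$, uniformly in $t$.
\end{lemma}

\begin{proof}
Set $L_m=2^\theta c_0(c_0+1)^2\sum_{1\le i<m}i^{-\theta}$ and $L=\sup_mL_m$, and choose $\delta_0$ with $L\delta_0^\theta\le1$. Let $Q_\pi$ be the ordered product along a partition $\pi$ of some $[s,t]$ into $m$ intervals. We claim that $\|Q_\pi-Q(t,s)\|\le L_m\varpi(s,t)^\theta$, and hence $\|Q_\pi\|\le c_0+1$.

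This is trivial for $m=1$. For $m\ge2$, some interior point of $\pi$ has neighbors $a<b$ with $\varpi(a,b)\le2\varpi(s,t)/(m-1)$. By induction, the products over $[s,a]$ and $[b,t]$ have norm at most $c_0+1$. Removing the point thus changes $Q_\pi$ by at most $(L_m-L_{m-1})\varpi(s,t)^\theta$, and the claim follows.

For $n'>n$, refining the factors of $Q_n(t)$ one at a time gives
\[
 \|Q_{n'}(t)-Q_n(t)\|\le(c_0+1)^2L\sum_j\varpi(t_j,t_{j+1})^\theta,
\]
which tends to zero as $n\to\infty$ because $\theta>1$.
\end{proof}

We can now prove the criterion.

\begin{theorem}\label{thm:main}
In the setting above, let $\Omega\subset U_1$ be an open set of regular values. The following are equivalent.
\begin{enumerate}[(i)]
\item The system \eqref{eq:S} is classically well-posed on $\Omega$.
\item Condition $(V_n)$ holds on $\Omega$ for every $n$.
\item Condition $(V_{\lfloor p_1\rfloor})$ holds on $\Omega$.
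\end{enumerate}
In this case $x\in\cC_\tau$ is a locally Lipschitz function of $(x_0,w_0,u_1,u_2)$.
\end{theorem}

\begin{proof}
Write $u=u_1$, $p=p_1$, $N=\lfloor p\rfloor$ and $\theta=(N+1)/p>1$. Clearly (ii) implies (iii). Step~3 shows that (i) implies (ii), and Steps~4--7 show that (iii) implies (i).

\emph{Step 1: Reduction to $B_2=0$.} The remaining steps use only the embeddings $Y\hookrightarrow X\hookrightarrow Y_{-1}$, the continuous affine dependence of $\cA(\mu)\in\LL(Y,Y_{-1})$ on $\mu$, and regularity. As in the Lax--Phillips model \cite{Staffans}, replace the three spaces by
\[
 Y\times W^{1,p_2}([0,\infty);U_2),\qquad X\times L^{p_2}([0,\infty);U_2),\qquad Y_{-1}\times L^{p_2}([0,\infty);U_2),
\]
and $\cA(\mu)$ by $(x,\phi)\mapsto(\cA(\mu)x+B_2\phi(0),\phi')$. Regular values stay regular, since this operator is triangular and $\phi\mapsto\lambda\phi-\phi'$ is bijective for $\lambda>0$. The second component of a classical solution with initial value $(x_0,\phi)$ is $\phi(t+\cdot)$, so the first component solves \eqref{eq:S} with $u_2=\phi$. The second components of $y_1,y_2,\dots$ vanish. Moreover, restriction of $W^{1,p_2}$-functions to $[0,\tau]$ has a bounded linear right inverse. Hence each assertion of the theorem holds for \eqref{eq:S} if and only if it holds for the new system, and we may assume $B_2=0$.

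\emph{Step 2: Consequences of $(V_0)$.} Assume $(V_0)$ and fix $\mu_0\in\Omega$. Choose $\lambda>0$ and $\varrho\in(0,1]$ such that, on the open ball $\cO\subset\Omega$ with center $\mu_0$ and radius $6\varrho$, the estimate in $(V_0)$ holds with one constant and
\[
 R(\mu)=(\lambda-\cA(\mu))^{-1}\in\LL(Y_{-1},Y)
\]
exists and is uniformly bounded. Then $R$ is holomorphic. Let $\cO'$ be the concentric ball of radius $3\varrho$.

The restriction of $R(\mu)$ to $X$ is $(\lambda-A_\mu)^{-1}$. A $C^1$-solution of $\dot y=A_\mu y$ is continuous in $Y$, because $y=R(\mu)(\lambda y-\dot y)$. Concatenating solutions on unit intervals and using Lemma~\ref{lem:facts}(iii), we see that $A_\mu$ generates a $C_0$-semigroup $T_\mu$. For $z\in X$ and $x_0=R(\mu)z$ we have $w_0=\lambda x_0-z$ and $T_\mu(t)z=\lambda y_0(t)-\dot y_0(t)$. Thus there are $M\ge1$ and $\omega>0$ with $\|T_\mu(t)\|\le Me^{\omega t}$ for all $\mu\in\cO$ and $t\ge0$. For $0<h<1/\omega$, the operator
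\[
 \cE_h(\mu):=(I-hA_\mu)^{-1}=R(\mu)\big(hI+(1-h\lambda)R(\mu)\big)^{-1}\in\LL(X)
\]
is holomorphic in $\mu$. By Lemma~\ref{lem:facts}(i), so is $T_\mu(t)z=\lim_n\cE_{t/n}(\mu)^nz$, cf.\ \cite{VV}. Cauchy's estimate gives
\begin{equation}\label{eq:lip}
 \|T_\mu(t)-T_\nu(t)\|\le ce^{\omega t}\|\mu-\nu\|,\qquad\mu,\nu\in\cO',\ t\ge0.
\end{equation}

This allows us to use Kato's method of varying norms \cite{Kato}. The norms $|z|_\mu=\sup_{t\ge0}e^{-\omega t}\|T_\mu(t)z\|$ satisfy
\[
 \|z\|\le|z|_\mu\le M\|z\|,\qquad|z|_\mu\le e^{c\|\mu-\nu\|}|z|_\nu,\qquad|\cE_h(\mu)z|_\mu\le(1-h\omega)^{-1}|z|_\mu .
\]
Let $u\in W^{1,p}([0,t];U_1)$ take values in $\cO'$, and let $h=t/n$ with $n$ large. Then all products $\cE_h(u(nh))\cdots\cE_h(u(jh))$, $1\le j\le n$, are bounded by $M(1-h\omega)^{-n}e^{c\|\dot u\|_1}$. A classical solution $x$ satisfies
\[
 (I-hA_{u(jh)})x(jh)=x(jh)-h\dot x(jh)=x((j-1)h)+o(h)
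\]
uniformly in $j$. Therefore
\begin{equation}\label{eq:euler}
 x(t)=\lim_{n\to\infty}\cE_h(u(nh))\cdots\cE_h(u(h))x_0 .
\end{equation}
The interval of definition of any $\Omega$-valued input splits into finitely many pieces, on each of which the input stays in one such ball $\cO'$. Hence classical solutions are unique.

\emph{Step 3: Necessity.} Assume (i) and fix $\mu_0\in\Omega$. Solutions are linear in $x_0$. Continuity at $x_0=0$, $u\equiv\mu_0$ therefore gives $\epsilon>0$ such that
\[
 \|x\|_{\cC_1}\le\epsilon^{-1}(\|x_0\|+\|w_0\|)\qquad\text{if }\|u(0)-\mu_0\|<\epsilon\text{ and }\|\dot u\|_p<\epsilon.
\]
In particular $(V_0)$ holds, so Step~2 applies, and we may assume $\epsilon\le\varrho$. Let $\|\mu-\mu_0\|<\epsilon$, $x_0\in D(A_\mu)$, and $v\ne0$ with $v(0)=0$. For $|\zeta|<\epsilon/\|\dot v\|_p$ let $x_\zeta$ be the solution with input $\mu+\zeta v$ and initial value $x_0$. Note that $w_0$ does not depend on $\zeta$. By \eqref{eq:euler} and Lemma~\ref{lem:facts}(i),(ii), the map $\zeta\mapsto x_\zeta\in\cC_1$ is holomorphic. Its Taylor coefficients $y_k$ at $0$ solve \eqref{eq:var}, and Cauchy's estimates give
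\[
 \|y_k\|_{\cC_1}\le\epsilon^{-k-1}\|\dot v\|_p^k(\|x_0\|+\|w_0\|).
\]
They are unique since $A_\mu$ is a generator. The case $v=0$ is trivial, so (ii) holds.

\emph{Step 4: Approximate propagators.} From now on assume $(V_N)$. We keep the notation of Step~2, with $\varrho$ so small that the estimates in $(V_N)$ hold on $\cO$ with one constant. Constants $c$ may depend on $\cO$ but not on the input.

For fixed $v$ and $z\in X$, the solutions $y_0,\dots,y_N\in\cC_1$ of \eqref{eq:var} with $x_0=R(\mu)z$ are holomorphic in $\mu\in\cO$. For $y_0=T_\mu(\cdot)R(\mu)z$ this follows from Lemma~\ref{lem:facts}(ii). Suppose it holds for $y_{k-1}$, and put $\eta=R(\mu)y_k$ and $g=R(\mu)P(v)y_{k-1}$. Then
\[
 \dot\eta=\lambda\eta-y_k+g=A_\mu\eta+g,\qquad\text{so}\qquad\eta(t)=\int_0^tT_\mu(t-s)g(s)\dd s .
\]
Lemma~\ref{lem:facts}(ii) now applies, first to $\eta$ and then to $y_k=\lambda\eta-\dot\eta+g$.

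Let $u$ be an $\cO'$-valued input on an interval of length at most $1$ with $\|\dot u\|_p\le1$, and put $\varpi(s,t)=\int_s^t\|\dot u\|^p$. Given $s$ and $z\in X$, solve \eqref{eq:var} with
\[
 \mu=u(s),\qquad v=u(s+\cdot)-u(s),\qquad x_0=R(u(s))z,
\]
where $v$ is continued as a constant to $[0,1]$. For $t\ge s$ set
\[
 S(t,s)z=\sum_{k=0}^Ny_k(t-s),\qquad Q(t,s)z=\lambda S(t,s)z-\partial_tS(t,s)z .
\]
By uniqueness, these linear operators depend only on $u|_{[s,t]}$. They are strongly continuous in $t$, and $S(s,s)=R(u(s))$, $Q(s,s)=I$ and $\|Q(t,s)\|\le c$. Adding the equations \eqref{eq:var} shows that
\[
 \partial_tS(t,s)z-\cA(u(t))S(t,s)z=-P(v(t-s))y_N(t-s).
\]
Since $\|v(t-s)\|\le\varpi(s,t)^{1/p}$, condition $(V_N)$ yields the first of the estimates
\begin{align}
 \|\partial_tS(t,s)z-\cA(u(t))S(t,s)z\|_{Y_{-1}}&\le c\,\varpi(s,t)^\theta\|z\|,\label{eq:res1}\\
 \|S(t,s)z-R(u(t))Q(t,s)z\|_Y&\le c\,\varpi(s,t)^\theta\|z\|.\label{eq:res2}
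\end{align}
The second follows from the first by applying $R(u(t))$.

\emph{Step 5: Almost multiplicativity.} For $\tau\le1$ and $\delta\le\varrho$, let $\mathcal B_\delta$ be the open set of all $u\in W^{1,p}([0,\tau];U_1)$ with $\|u(0)-\mu_0\|<\varrho$ and $\|\dot u\|_p<\delta$. We claim that, for $u\in\mathcal B_\varrho$,
\begin{equation}\label{eq:mult}
 \|Q(t,s)-Q(t,r)Q(r,s)\|\le c\,\varpi(s,t)^\theta,\qquad s<r<t.
\end{equation}
If $\varpi(s,t)=0$, this is the semigroup law. Otherwise put $\ell=\varrho\,\varpi(s,t)^{-1/p}>1$ and consider on $[s,t]$ the inputs
\[
 u_\zeta=u(s)+\zeta(u-u(s)),\qquad|\zeta|<\ell .
\]
They take values in $\cO'$ and satisfy $\|\dot u_\zeta\|_p\le1$. Let $S_\zeta,Q_\zeta$ be the associated operators. For $z\in X$ define
\[
 d_\zeta(\sigma)=S_\zeta(\sigma,s)z-S_\zeta(\sigma,r)Q_\zeta(r,s)z,\qquad\sigma\in[r,t].
\]
As $y_k$ is homogeneous of degree $k$ in $v$, both $S_\zeta(\cdot,s)z$ and $Q_\zeta(r,s)z$ are polynomials in $\zeta$. Together with the holomorphy in $\mu$ from Step~4, this shows that $\zeta\mapsto d_\zeta$ is holomorphic with values in $C^1([r,t];X)\cap C([r,t];Y)$. Passing from $u$ to $u_\zeta$ multiplies $\varpi^\theta$ by $|\zeta|^{N+1}$. Hence \eqref{eq:res1} and \eqref{eq:res2} give
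\[
 \|\dot d_\zeta-\cA(u_\zeta)d_\zeta\|_{C([r,t];Y_{-1})}+\|d_\zeta(r)\|_Y=O(|\zeta|^{N+1}).
\]
The Taylor coefficients $d^{(k)}$ at $\zeta=0$ thus satisfy, with $d^{(-1)}=0$,
\[
 \dot d^{(k)}=\cA(u(s))d^{(k)}+P(u-u(s))d^{(k-1)},\qquad d^{(k)}(r)=0,\qquad0\le k\le N.
\]
Since $A_{u(s)}$ is a generator, they vanish one after the other. Consequently, the holomorphic function
\[
 \zeta\mapsto\lambda d_\zeta(t)-\dot d_\zeta(t)=Q_\zeta(t,s)z-Q_\zeta(t,r)Q_\zeta(r,s)z
\]
has a zero of order at least $N+1$ at $0$. It is bounded by $c\|z\|$ for $|\zeta|<\ell$. By the Schwarz lemma its norm at $\zeta=1$ is at most $c\ell^{-N-1}\|z\|$, which is \eqref{eq:mult}.

\emph{Step 6: Local existence.} By \eqref{eq:mult} there is $\delta\in(0,\varrho]$, independent of $\tau\le1$, such that Lemma~\ref{lem:sew} applies to every $u\in\mathcal B_\delta$. Let $x_0\in D(A_{u(0)})$ and $z_0=\lambda x_0-w_0$, so that $x_0=R(u(0))z_0$. The continuous functions $z_n=Q_n(\cdot)z_0$, $n\ge1$, converge uniformly to a function $z$ with $\|z(t)\|\le c\|z_0\|$. Put
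\[
 x=R(u)z\in C([0,\tau];Y),\qquad x_n(t)=S(t,t_j)z_n(t_j)\quad\text{for }t_j\le t<t_{j+1}.
\]
On $[t_j,t_{j+1})$ we have $\dot x_n=\lambda x_n-z_n$ and, by \eqref{eq:res2},
\[
 \|x_n(t)-R(u(t))z_n(t)\|\le c\,\varpi(t_j,t_{j+1})^\theta\|z_0\|.
\]
Since $x_n=R(u)z_n$ at the partition points, the same quantity bounds the jump of $x_n$ at $t_{j+1}$. So $x_n\to x$ uniformly on $[0,\tau)$, and the sum of the norms of the jumps tends to zero. In the limit,
\[
 x(t)=x_0+\int_0^t(\lambda x(s)-z(s))\dd s.
\]
Thus $x\in\cC_\tau$, $\dot x=\lambda x-z=\cA(u)x$, and $\|x\|_{\cC_\tau}\le c\|z_0\|$.

\emph{Step 7: Dependence on the data and continuation.} By Step~6, the operators $\mathcal S_u\in\LL(X,\cC_\tau)$, $\mathcal S_uz_0=x$, are uniformly bounded for $u\in\mathcal B_\delta$. By \eqref{eq:euler} with $x_0=R(u(0))z_0$ and Lemma~\ref{lem:facts}, the map $u\mapsto\mathcal S_uz_0$ is holomorphic. Cauchy's estimate shows that $u\mapsto\mathcal S_u$ is locally Lipschitz in the operator norm. Hence $x$ is a locally Lipschitz function of $(x_0,w_0,u)$.

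Finally, let $\tau$ and the $\Omega$-valued input $u$ be arbitrary. The range of $u$ is compact and $\|\dot u\|^p$ is integrable. We can therefore divide $[0,\tau]$ into finitely many intervals such that each restriction of $u$, after a time shift, belongs to the set $\mathcal B_\delta$ of some point of $\Omega$. The same division works for all inputs close to $u$. We solve successively on these intervals. At a junction $t$ the state lies in $D(A_{u(t)})$, and both one-sided derivatives equal $\cA(u(t))x(t)$. This gives a classical solution on $[0,\tau]$, which is unique by Step~2. It is obtained by composing finitely many locally Lipschitz maps, which proves (i) and the last assertion.
\end{proof}

\subsection{Exponents below two}

Let $Y=X$. If $\mu$ is regular and $A_\mu$ generates a $C_0$-semigroup $T_\mu$, then $X_{-1}$ is also the extrapolation space of $A_\mu$, and $\cA(\mu)$ generates the extended semigroup $T_{\mu,-1}$. For $p_1<2$, the criterion says that an admissibility estimate is needed precisely along the classical orbits of $T_\mu$.

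\begin{proposition}\label{prop:small}
Let $Y=X$, $B_2=0$ and $1\le p_1<2$, and let $\Omega$ be an open set of regular values. Then \eqref{eq:S} is classically well-posed on $\Omega$ if and only if each $A_\mu$, $\mu\in\Omega$, generates a $C_0$-semigroup and, with $K$ locally independent of $\mu$,
\[
 \|T_\mu(t)\|\le K,\qquad
 \Big\|\int_0^tT_{\mu,-1}(t-s)B_1F(g(s),T_\mu(s)x_0)\dd s\Big\|_X\le K\|g\|_{p_1}\|x_0\|_{D(A_\mu)}
\]
for all $t\le1$, $g\in L^{p_1}([0,1];U_1)$ and $x_0\in D(A_\mu)$.
\end{proposition}

\begin{proof}
By Step~2 above, generation together with the first bound is equivalent to $(V_0)$, which we now assume. Duhamel's formula shows that the derivative of $T_\mu(t)\xi$ with respect to $\mu$ in the direction $\nu$ is
\[
 T_\mu'(t)[\nu]\xi=\int_0^tT_{\mu,-1}(t-s)P(\nu)T_\mu(s)\xi\dd s,\qquad\xi\in X.
\]
By \eqref{eq:lip} its norm in $X$ is at most $c\|\nu\|\|\xi\|$ for $t\le1$, and by Cauchy's integral formula it is continuous in $t$. With $g=\dot v$, formula \eqref{eq:der} and Fubini's theorem give
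\[
 \dot y_1(t)=\Xi(t)+\int_0^tT_\mu'(t-a)[g(a)]\dot y_0(a)\dd a,
\]
where $\Xi(t)$ is the integral in the statement. The last term is continuous in $X$ and obeys the bound required in $(V_1)$. So $(V_1)$ holds if and only if $\Xi$ is continuous in $X$ and satisfies the stated estimate. The estimate already implies continuity, because it gives $\|\Xi(t)-T_\mu(t-a)\Xi(a)\|\le c\|g\|_{L^{p_1}(a,t)}\|x_0\|_{D(A_\mu)}$ for $a\le t$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Bilinear systems with weakly admissible control operators}\label{sec:weak}

In this section $Y=X$, as in \cite{DGHRT}. We call the bilinear term \emph{weakly $L^{p_1}$-admissible} if $B_1F(\cdot,\xi)\in\LL(U_1,X_{-1})$ is $L^{p_1}$-admissible for every $\xi\in X$. This holds whenever $B_1$ is $L^{p_1}$-admissible.

Together with \eqref{eq:S} we consider the system with a constant source,
\begin{equation}\label{eq:Sf}\tag{$\Sigma_{\rm c}$}
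 \dot x=Ax+B_1F(u_1,x)+B_2u_2+f,\qquad\dot f=0,
\end{equation}
on the state space $X\times X_{-1}$. It is again of the form \eqref{eq:S}. Its semigroup is $(x,f)\mapsto(T(t)x+\int_0^tT_{-1}(s)f\dd s,f)$, its extrapolation space is $X_{-1}\times X_{-1}$, and it has the same regular values. Setting $f=0$ gives back \eqref{eq:S}.

\begin{theorem}\label{thm:weak}
Let $Y=X$ and $p_1,p_2\in[1,\infty)$. Suppose that $X$ is a Hilbert space, or that $T$ is analytic, or that $B_1$ is $L^r$-admissible for some $r<\infty$. Then the following are equivalent.
\begin{enumerate}[(i)]
\item The bilinear term is weakly $L^{p_1}$-admissible and $B_2$ is $L^{p_2}$-admissible.
\item Every $\mu\in U_1$ is regular and \eqref{eq:Sf} is classically well-posed on $U_1$.
\end{enumerate}
In particular, (i) implies that \eqref{eq:S} is classically well-posed on $U_1$, with locally Lipschitz dependence on the data.
\end{theorem}

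\begin{proof}
Assume (ii). By Theorem~\ref{thm:main}, condition $(V_1)$ holds for \eqref{eq:Sf}, and we use it at $\mu=0$. For $x_0=0$, $f=0$ and $u_2(0)=0$, formula \eqref{eq:der} shows that $T_{-1}*B_2\dot u_2=\dot y_0$ is $X$-valued. For $x_0=\xi$, $f=-A_{-1}\xi$ and $u_2=0$ we have $y_0\equiv\xi$, so $T_{-1}*(P(\dot v)\xi)=\dot y_1$ is $X$-valued. This is (i).

Now assume (i). Write $p=p_1$, and let $\|T(t)\|\le Me^{\omega t}$ with $\omega\ge0$.

\emph{Step 1: Regularity.} The bilinear map $(g,\xi)\mapsto(T_{-1}*P(g)\xi)(1)\in X$ is separately continuous by the closed graph theorem, and hence bounded. Thus
\begin{equation}\label{eq:weak}
 \Big\|\int_a^tT_{-1}(t-s)P(g(s))\xi\dd s\Big\|\le c\|g\|_p\|\xi\|,\qquad0\le a\le t\le1 .
\end{equation}
We apply this to
\[
 (\lambda-A_{-1})^{-1}P(\mu)\xi=\sum_{j\ge0}e^{-\lambda j}T(j)\int_0^1T_{-1}(s)P(e^{-\lambda s}\mu)\xi\dd s
\]
and obtain
\begin{equation}\label{eq:resolvent}
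 \|(\lambda-A_{-1})^{-1}P(\mu)\|_{\LL(X)}\le c\|\mu\|(\Re\lambda)^{-1/p},\qquad\Re\lambda\ge\omega+1.
\end{equation}
By the Neumann series, every $\mu$ is regular.

\emph{Step 2: Admissibility for a larger exponent.} We show that, for some $r<\infty$, the function $V_\mu w=T_{-1}*P(\mu)w$ is $X$-valued and
\begin{equation}\label{eq:Lr}
 \|(V_\mu w)(t)\|\le c\|\mu\|\,\|w\|_{L^r([0,t];X)},\qquad t\le1.
\end{equation}
This is immediate if $B_1$ is $L^r$-admissible. If $T$ is analytic, then \eqref{eq:resolvent} with $\lambda=\omega+1/t$ and $\|(\lambda-A)T(t)\|\le c/t$ give $\|T_{-1}(t)P(\mu)\|_{\LL(X)}\le c\|\mu\|t^{1/p-1}$. So any $r>p$ works.

If $X$ is a Hilbert space, we use a dyadic argument in the spirit of Zwart \cite{Zwart}. Identify $X_{-1}$ with the dual of $D(A^*)$. For $\eta\in D(A^*)$ put $\gamma(t)=P(\mu)^*T(t)^*\eta$. The Laplace transform of $t\gamma(t)$ is $P(\mu)^*(\lambda-A^*)^{-2}\eta$. Let $0<h\le1$ and $\sigma=\omega+1/h$. Plancherel's theorem on the line $\Re\lambda=\sigma$ and \eqref{eq:resolvent} yield
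\[
 \int_0^\infty t^2e^{-2\sigma t}\|\gamma(t)\|^2\dd t\le c\|\mu\|^2h^{2/p}\int_0^\infty e^{-2\sigma t}\|T(t)^*\eta\|^2\dd t\le c\|\mu\|^2h^{2/p+1}\|\eta\|^2.
\]
Hence $\|\gamma\|_{L^2(h/2,h)}\le ch^{1/p-1/2}\|\mu\|\|\eta\|$. Take $r>\max\{p,2\}$ with conjugate exponent $r'$. By H\"older's inequality, $\|\gamma\|_{L^{r'}(h/2,h)}\le ch^{1/p-1/r}\|\mu\|\|\eta\|$. Summing over $h=2^{-j}$ gives $\|\gamma\|_{L^{r'}(0,1)}\le c\|\mu\|\|\eta\|$, and \eqref{eq:Lr} follows by duality.

\emph{Step 3: The frozen equation.} Iterating \eqref{eq:Lr} gives $\|V_\mu^n\|\le(c\|\mu\|)^n(n!)^{-1/r}$ on $C([0,1];X)$. So $I-V_\mu$ is invertible, uniformly for bounded $\mu$. Let $x_0\in X$ and $\varphi\in W^{1,1}([0,1];X_{-1})$ satisfy
\[
 w_0:=\cA(\mu)x_0+\varphi(0)\in X,\qquad T_{-1}*\dot\varphi\in C([0,1];X).
\]
As in \cite{DGHRT}, we first construct the derivative of the solution. Put
\[
 w=(I-V_\mu)^{-1}\big(T(\cdot)w_0+T_{-1}*\dot\varphi\big),\qquad y(t)=x_0+\int_0^tw(s)\dd s .
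\]
Then $w$ is the mild solution of $\dot w=A_{-1}w+P(\mu)w+\dot\varphi$, $w(0)=w_0$. The integrated form of this equation reads $\dot y=\cA(\mu)y+\varphi$. The difference of two solutions is a fixed point of $V_\mu$, so $y$ is the only classical solution with $y(0)=x_0$. For bounded $\mu$,
\begin{equation}\label{eq:frozen}
 \|y\|_{\cC_1}\le c\big(\|x_0\|+\|w_0\|+\|T_{-1}*\dot\varphi\|_\infty\big).
\end{equation}

\emph{Step 4: The variational equations.} The choice $\varphi=B_2u_2+f$ gives $(V_0)$ for \eqref{eq:Sf}. Next let $y\in\cC_1$ and $\varphi=P(v)y$ with $v(0)=0$. By Fubini's theorem in $X_{-1}$,
\begin{align*}
 (T_{-1}*\dot\varphi)(t)={}&\int_0^tT_{-1}(t-s)P(\dot v(s))y(0)\dd s\\
 &+\int_0^t\int_a^tT_{-1}(t-s)\big(P(\dot v(s))\dot y(a)+P(\dot v(a))\dot y(s)\big)\dd s\dd a .
\end{align*}
By \eqref{eq:weak} and \eqref{eq:Lr}, the inner integral lies in $X$, is continuous in $t$, and has norm at most $c(\|\dot v\|_p+\|\dot v(a)\|)\|\dot y\|_\infty$. It is measurable in $a$ with values in $X$, being the limit of its images under $n(n-A_{-1})^{-1}$. Dominated convergence shows that $T_{-1}*\dot\varphi\in C([0,1];X)$, with norm at most $c\|\dot v\|_p\|y\|_{\cC_1}$.

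By Step~3, all $y_k$ exist uniquely, and \eqref{eq:frozen} gives $\|y_k\|_{\cC_1}\le c\|\dot v\|_p\|y_{k-1}\|_{\cC_1}$. Theorem~\ref{thm:main} now yields (ii) and the Lipschitz dependence.
\end{proof}

\begin{remark}
Classical solutions are mild solutions. Hence the case of an $L^{p_1}$-admissible $B_1$ gives \cite[Thm.~1]{DGHRT}, for real spaces after complexification. Even in that case, the continuous dependence in $C([0,\tau];X)$ from \cite{DGHRT} is supplemented by locally Lipschitz dependence of classical solutions in $C^1([0,\tau];X)$.
\end{remark}

\begin{corollary}\label{cor:weiss}
Let $T$ be a contraction semigroup on a separable Hilbert space $X=Y$, and let $B_2$ be $L^{p_2}$-admissible. Let $p_1=2$, $U_1=\CC^m$ and $P(\mu)=\sum_j\mu_j\tilde B_j$ with $\tilde B_j\in\LL(X,X_{-1})$. Then the conditions of Theorem~\ref{thm:weak} hold if and only if
\[
 \sup_{\Re\lambda\ge1}\sqrt{\Re\lambda}\,\|(\lambda-A_{-1})^{-1}\tilde B_j\|_{\LL(X)}<\infty,\qquad j=1,\dots,m.
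\]
\end{corollary}

\begin{proof}
Necessity is \eqref{eq:resolvent}. For the converse we use the theorem of Jacob and Partington \cite{JP} in its dual form: for a contraction semigroup on a separable Hilbert space, a vector $b\in X_{-1}$ is $L^2$-admissible if $\sqrt{\Re\lambda}\,\|(\lambda-A_{-1})^{-1}b\|$ is bounded for $\Re\lambda>0$. Applied to $A-I$ and $b=\tilde B_j\xi$, it gives weak $L^2$-admissibility.
\end{proof}

By contrast, \cite[Thm.~1]{DGHRT} needs admissibility of $\tilde B_j$ with the whole of $X$ as input space. For infinite-dimensional input spaces the resolvent test is known to fail, even for contraction semigroups \cite{JPP}.

\section{Verification of the conditions in examples}\label{sec:ex}

\subsection{A weakly admissible operator that is not admissible}

Let $X=Y=Z=\ell^2$, $Ae_j=-2^je_j$ for $j\ge1$, $U_1=\CC$, $F(u,x)=ux$ and $B_2=0$. Let $p=p_1>2$ and $B_1=(-A)^{1-1/p}L$, where $L\in\LL(X)$ is any invertible operator. By H\"older's inequality, the $j$-th coordinate of $(T_{-1}*gB_1\xi)(1)$ is bounded by $\|g\|_p|(L\xi)_j|$. So Theorem~\ref{thm:weak} gives classical well-posedness for $W^{1,p}$ inputs.

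However, $B_1$ is not $L^p$-admissible. For $(b_j)\in\ell^p\setminus\ell^2$, define $w\in L^p([0,1];X)$ by $w(1-s)=b_j2^{j/p}L^{-1}e_j$ for $2^{-j}<s\le2^{1-j}$. Then $(T_{-1}*B_1w)(1)=(e^{-1}-e^{-2})(b_j)_j\notin X$.

\subsection{Passive systems with controlled damping}

This example uses a general space $Y$ and no admissibility for $T$. Let $X$ and $Z=U_2$ be Hilbert spaces, $B_1=B_2=B$ and $C\in\LL(Y,Z)$. Assume the passivity inequality
\[
 \Re\langle A_{-1}x+Be,x\rangle\le\Re\langle e,Cx\rangle\qquad\text{for }x\in Y,\ e\in Z\text{ with }A_{-1}x+Be\in X.
\]
Let $U_1=\LL(Z)$ and $F(\mu,x)=-\mu Cx$, and let $\Omega$ consist of all $\mu$ with $\Re\mu\ge\epsilon I$ for some $\epsilon>0$. We show that \eqref{eq:S} is classically well-posed on $\Omega$ for $p_1=p_2=2$. The arguments for constant $\mu$ are the usual ones for negative output feedback, cf.\ \cite{CurtainWeiss}.

The operator $A$ is dissipative, and $\mathbf G=C(1-A_{-1})^{-1}B$ satisfies $\Re\mathbf G\ge0$. For $\mu\in\Omega$ the operator $I+\mu\mathbf G=\mu(\mu^{-1}+\mathbf G)$ is invertible, and hence so is $I+(1-A_{-1})^{-1}B\mu C$ on $Y$. Thus $\mu$ is regular with $\lambda=1$, and the dissipative operator $A_\mu$ generates a contraction semigroup.

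For $e\in C^2([0,1];Z)$ and compatible $x_0$, the equation $\dot y=\cA(\mu)y+Be$ has the unique classical solution $y=R(\mu)Be+\eta$, where $\dot\eta=A_\mu\eta+R(\mu)B(e-\dot e)$. It satisfies
\[
 \frac{\mathrm d}{\mathrm dt}\|y\|^2+\epsilon\|Cy\|^2\le\epsilon^{-1}\|e\|^2.
\]
We apply this inequality also to difference quotients and use $y=R(\mu)(y-\dot y+Be)$. Locally uniformly in $\mu$, this gives
\[
 \|y\|_{\cC_1}+\|Cy\|_{H^1}\le c(\|x_0\|+\|w_0\|+\|e\|_{H^1}).
\]
By approximation with $e(0)$ fixed, existence and the estimate extend to $e\in H^1$. Taking $e=u_2$ and then $e=-vCy_{k-1}$ proves $(V_2)$, since $\|vCy_{k-1}\|_{H^1}\le c\|\dot v\|_2\|Cy_{k-1}\|_{H^1}$. So Theorem~\ref{thm:main} applies. The classical solutions satisfy $\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\le\Re\langle u_2,Cx\rangle$.

\subsection{Optimality of the number of variational equations}

With $N=\lfloor p_1\rfloor$, the next result shows that $(V_{\lfloor p_1\rfloor-1})$ does not even imply existence.

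\begin{theorem}\label{thm:sharp}
For each integer $N\ge1$ there is a system \eqref{eq:S} with a contraction semigroup on a reflexive space $X=Y=Z$, with $U_1=\CC$, $F(u,x)=ux$ and $B_2=0$, such that:
\begin{enumerate}[(i)]
\item every $\mu\in\CC$ is regular, and $(V_{N-1})$ holds on $\CC$ for all $p_1\ge N$;
\item for some $u_1\in C^1([0,1])$ and some compatible $x_0$ there is no classical solution on $[0,1]$.
\end{enumerate}
For $N\le2$, the space $X$ is a Hilbert space.
\end{theorem}

\begin{proof}
All direct sums in this proof are $\ell^2$-sums.

\emph{Step 1: Finite-dimensional blocks.} Fix an integer $J\ge1$ and put $a_j=2^{j(1-1/N)}$, $1\le j\le J$. Let $E=E_0\oplus\dots\oplus E_N$, where $E_0=E_N=\CC$, and $E_k=\CC^J$ carries the $\ell^{N/k}$-norm for $0<k<N$. We call $k$ the level. Let $D$ be zero on $E_0$ and $E_N$, and $\operatorname{diag}(2^j)$ on the other levels. Let $G_0$ vanish on $E_N$ and act by
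\[
 E_0\ni b\mapsto(a_jb)_j\in E_1,\quad E_{k-1}\ni(b_j)_j\mapsto(a_jb_j)_j\in E_k,\quad E_{N-1}\ni(b_j)_j\mapsto\sum_ja_jb_j\in E_N,
\]
where $1<k<N$. For $N=1$, let $G_0\colon E_0\to E_1$ be multiplication by $J$.

Let $X_J=E\oplus E\oplus E$, with the copies numbered $\ell=0,1,2$. For a parameter $\kappa>1$, let $A_J$ act on level $k$ of copy $\ell$ as $-D+\ii(\kappa^{k+2}+\ell\kappa)$. Define
\[
 G(x^0,x^1,x^2)=(x',x',x'),\qquad x'=G_0(x^0-2x^1+x^2).
\]
The operator $G$ annihilates triples that are affine in $\ell$, so $G^2=GA_JG=0$. Put
\[
 \Lambda=I-A_J,\qquad H=\Lambda^{-1}G\Lambda,\qquad \tilde B_J=HA_J-A_JH.
\]
Then $H^2=HA_JH=0$, and therefore
\[
 A_J+\mu\tilde B_J=(I+\mu H)A_J(I-\mu H),\qquad(I+\mu H)^{-1}=I-\mu H.
\]
Since $G$ raises the level by one, $H$ and $\Lambda^{-1}\tilde B_J=H-\Lambda^{-2}G\Lambda^2$ tend to zero as $\kappa\to\infty$.

If $\dot x=(A_J+u\tilde B_J)x$ with $u\in W^{1,1}$, then $z=\Lambda(I-uH)x$ solves $\dot z=A_Jz-\dot uGz$. Hence
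\begin{equation}\label{eq:gauge}
 x=(I+uH)\Lambda^{-1}z,\qquad x-\dot x=(I+uH)z,\qquad z(t)=\sum_{k=0}^N(-1)^kI_k(t;\dot u)z(0),
\end{equation}
where $I_0(t;g)=e^{tA_J}$ and
\[
 I_k(t;g)=\int_{0<s_1<\dots<s_k<t}g(s_1)\cdots g(s_k)\,e^{(t-s_k)A_J}Ge^{(s_k-s_{k-1})A_J}\cdots Ge^{s_1A_J}\dd s .
\]

\emph{Step 2: The terms of order below $N$.} We show that, with $c$ depending only on $N$,
\begin{equation}\label{eq:Ik}
 \|I_k(t;g)\|\le c\|g\|_N^k,\qquad0\le k<N,\ t\le1.
\end{equation}
This is clear for $k=0$, so let $1\le k<N$. For $\phi\in L^N(0,t)$, extended by zero, put $\alpha_j=a_j\int_0^te^{-2^js/N}|\phi(s)|\dd s$. H\"older's inequality gives
\[
 \alpha_j\le\sum_{i\ge1}2^{(j-i)(1-1/N)}e^{-2^{j-i}/N}\|\phi\|_{L^N(2^{-i},2^{1-i})}.
\]
By Young's convolution inequality, $\|\alpha\|_{\ell^N}\le c\|\phi\|_N$.

Consider the part of $I_k$ that maps a copy of $E_l$ to a copy of $E_{l+k}$. It has one coefficient for each $j$. If $l=0$, the damping factor in this coefficient is $e^{-2^j(t-s_1)}\le\prod_ie^{-2^j(t-s_i)/N}$. If $l\ge1$, it is at most $e^{-2^js_k}\le\prod_ie^{-2^js_i/N}$. So the coefficient is bounded by $4^k\alpha_j^k$, with $\phi=g(t-\cdot)$ or $\phi=g$, respectively. Now $\|(\alpha_j^k)_j\|_{\ell^{N/k}}\le c\|g\|_N^k$, which settles the case $l=0$. For $l\ge1$ we use H\"older's inequality in the form $\ell^{N/k}\cdot\ell^{N/l}\subset\ell^{N/(l+k)}$, where the last space is $\ell^1$ if $l+k=N$. This proves \eqref{eq:Ik}.

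\emph{Step 3: The term of order $N$.} Let $g_J(s)=\sum_{m=1}^N\exp(\ii(\kappa^{m+2}-\kappa^{m+1})s)$. Consider the entry of $I_N(1;g_J)$ from $E_0$ to $E_N$, both in copy $0$. Up to a common unimodular factor, it is a finite sum of Fourier integrals of integrable functions that do not depend on $\kappa$. The sum runs over $j$, the intermediate copies $\ell_1,\dots,\ell_{N-1}$, and the indices $m_1,\dots,m_N$ chosen in $g_J$. With $\ell_0=\ell_N=0$, the frequency in the variable $s_k$ is
\[
 (\kappa^{m_k+2}-\kappa^{m_k+1})-(\kappa^{k+2}-\kappa^{k+1})-(\ell_k-\ell_{k-1})\kappa .
\]
Unless $m_k=k$ and $\ell_k=0$ for all $k$, one of these frequencies tends to infinity in modulus as $\kappa\to\infty$. By the Riemann--Lebesgue lemma, the modulus of the entry tends to
\[
 \sum_{j=1}^J2^{j(N-1)}\int_{0<s_1<\dots<s_N<1}e^{-2^j(s_N-s_1)}\dd s\ge\frac{J}{2e\,(N-1)!}.
\]
For the inequality, restrict the integral to $s_1<1/2$ and $s_N-s_1<2^{-j}$. We fix $\kappa=\kappa_J$ so large that
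\[
 \|H\|\le1,\qquad\|\Lambda^{-1}\tilde B_J\|\le1,\qquad\|I_N(1;g_J)\|\ge\frac J{6(N-1)!}.
\]

\emph{Step 4: The direct sum.} Let $X=\bigoplus_JX_J$, $A=\bigoplus_JA_J$ and $B_1=\bigoplus_J\tilde B_J$, and let $\Lambda$ and $H$ act blockwise. Then $X$ is reflexive, and it is a Hilbert space for $N\le2$. The operator $A$ generates a contraction semigroup, and $\Lambda^{-1}B_1$ is bounded and nilpotent. Hence $B_1\in\LL(X,X_{-1})$, and all values are regular.

Insert $u=\mu+\zeta v$ into \eqref{eq:gauge}, where $z(0)=(I-\mu H)(x_0-w_0)$, and compare powers of $\zeta$. By \eqref{eq:Ik}, the unique solutions of \eqref{eq:var} in each block satisfy
\[
 \|y_k\|_{\cC_1}\le c(1+|\mu|)^2\|\dot v\|_N^k\|x_0-w_0\|,\qquad k<N,
\]
with $c$ independent of $J$. Summing the squares over $J$ proves (i).

The maps $g\mapsto I_N(1;g)\in\LL(X_J)$ are continuous $N$-homogeneous polynomials on $C([0,1])$. Their norms are unbounded in $J$, since $\|g_J\|_\infty\le N$. By polarization and the uniform boundedness principle, there is one $g\in C([0,1])$ for which $\|I_N(1;g)\|_{\LL(X_J)}$ is unbounded in $J$. As $I_N$ vanishes on all levels except $0$, we find $\xi=(\xi_J)_J\in X$ supported in level $0$ with $(I_N(1;g)\xi_J)_J\notin X$.

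The data $u_1(t)=\int_0^tg(s)\dd s$ and $x_0=\Lambda^{-1}\xi\in D(A)$ are compatible. If $x$ were a classical solution, then $z(1)=(I-u_1(1)H)(x(1)-\dot x(1))$ would belong to $X$. But by \eqref{eq:gauge} its component in level $N$ is $(-1)^N(I_N(1;g)\xi_J)_J$. This contradiction proves (ii).
\end{proof}

\section{Conclusion}\label{sec:concl}

On open sets of regular complex input values, classical well-posedness for $W^{1,p}$ inputs is decided by the frozen systems and $\lfloor p\rfloor$ variational equations, and in general by no fewer. For the class of \cite{DGHRT} on Hilbert spaces, weak admissibility takes the place of admissibility of the bilinear control operator. The proof relies on holomorphic dependence on the input, so it does not cover systems that are well-posed only for real input values. A criterion for such systems, and the role of non-regular values, are left open.

\end{document}
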